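# Proportionality Degree in Participatory Budgeting with Multiple Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proportionality degree in approval-based participatory budgeting when projects consume $r$ resources, each with its own budget. For one resource, the Method of Equal Shares and Phragmén's rule guarantee a $T$-cohesive group an average satisfaction of no more than about $|T|/2$, and they were conjectured to be optimal. We show that for every $r$ and arbitrary costs, one outcome gives every $T$-cohesive group an average satisfaction of at least $|T|-r-O(\sqrt{|T|}\log|T|)$. The hidden constant is absolute. Conversely, no rule whose guarantee is unbounded in $|T|$ can guarantee more than $\max(|T|-r,0)$, and every rule loses at least $\min(r,|T|)/2$. Thus an asymptotically full guarantee is possible exactly when $r=o(|T|)$. The positive result extends to additive utilities in $[0,1]$. It is an existence result, with no claim about running time.

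## 1 Introduction

Participatory budgeting (PB) lets residents vote on which public projects to fund. A central requirement is proportionality: a group that agrees on a set $T$ of projects, and whose share of the budget covers $T$, should be about as satisfied as if $T$ had been funded. Such a group is called *$T$-cohesive*. The *proportionality degree* of a rule is the number of approved, funded projects that it guarantees to the members of such a group on average [Aziz et al., 2018; Skowron, 2021].

Filos-Ratsikas, Gogulapati and Kalantzis [2026] studied this measure for projects with unequal costs. For both the Method of Equal Shares (MES) and Phragmén's sequential rule they give the guarantee
$$\frac12\left(\frac{\operatorname{cost}(T)}{\max_{t\in T}\operatorname{cost}(t)}-1\right),$$
together with nearly matching examples. They conjecture that no rule does better. Their upper bound for arbitrary rules, obtained on instances with almost equal costs, is $|T|-1$.

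Money is often only one of several limits. Projects also need land, staff time, or funds from several fiscal years. With $r$ resources, it is natural to call a group $T$-cohesive if its share of *each* budget covers $T$.

One can merge the budgets by charging each project the largest fraction that it uses of any resource, but this loses a factor of $r$. Suppose that a single voter approves $k$ projects for each resource, and each project uses a $1/k$ fraction of that resource and nothing else. She can afford all $rk$ projects, yet after merging no rule can fund more than $k$. We ask how much of this loss, and how much of the factor $1/2$, is unavoidable.

### 1.1 Our Contribution

We show that neither multiplicative loss is necessary. Write $\ell=|T|$.

- **Lower bound.** For arbitrary costs, a rule that we call Round-and-Repair has proportionality degree at least $\ell-r-30\sqrt{\ell}\ln(1+\ell)$, for all $\ell$ simultaneously (Theorem 1). The bound does not depend on the numbers of voters and projects, and it extends to additive utilities in $[0,1]$.
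- **Small projects.** If each project uses at most an $\varepsilon^2/(3\ln 4r)$ fraction of each budget, where $\varepsilon\le 1/2$, then the loss $r$ can be replaced by $\varepsilon\ell$ (Theorem 2).
- **Upper bounds.** Every rule whose degree is unbounded in $\ell$ has degree at most $\max(\ell-r,0)$ (Theorem 3). Every rule, without this assumption, has degree at most $\ell-\min(r,\ell)/2$, and has degree $0$ when $r\ge\ell^2$ (Theorem 4).

Among rules with unbounded degree, the optimum is therefore $\max(\ell-r,0)$ up to $O(\sqrt\ell\log\ell)$, uniformly in $r$. For $r=1$, Theorem 1 shows that MES and Phragmén's rule are asymptotically a factor of two from optimal. It also replaces the benchmark $\operatorname{cost}(T)/\max_{t\in T}\operatorname{cost}(t)$ by $|T|$, which is never smaller and can be arbitrarily larger.

The improvement is asymptotic. We have not optimized the constant $30$, and with it Theorem 1 is informative only for $\ell$ above roughly $10^5$. We also do not show that the square-root term is necessary.

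### 1.2 Related Work

With one budget and unit costs, Extended Justified Representation implies degree $(\ell-1)/2$ [Sánchez-Fernández et al., 2017]. Proportional Approval Voting attains the optimal $\ell-1$ [Aziz et al., 2018], so the conjecture above is of interest only for unequal costs, where that rule is no longer proportional [Peters et al., 2021].

For one budget and additive utilities in $[0,1]$, Skowron [2026a] guarantees $(\alpha-1)/2$ to groups that agree on an affordable set of value $\alpha$. That paper and Masařík et al. [2024] also treat general feasibility constraints. In that setting they define cohesiveness by counting candidates rather than by budget shares. The recent core existence theorems of Becker et al. [2026] and Skowron [2026b] concern a single budget.

PB with several resources was studied by Rey et al. [2020] and Motamed et al. [2022]. Fain et al. [2018] obtain approximate core outcomes under packing constraints by rounding a fractional outcome. We know of no earlier bounds on the proportionality degree for the multi-resource cohesive groups considered here.

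Our proof draws on several existing ideas.

- The fractional guarantee is related to the average fair share of Aziz et al. [2019] and to Lindahl equilibria with funding caps [Kroer and Peters, 2025].
- The rounding step uses an exponential potential with a variance term, together with a trace argument. Both come from discrepancy theory [Levy et al., 2017; Bansal, 2019; Bansal et al., 2022]. We add a doubling argument to obtain the coefficient $1$ on $r$.
- Spending leftover budget on the voters whom rounding treats badly follows Jiang et al. [2020]. Our way of doing so resembles the greedy rule of Brill and Peters [2023].

## 2 Preliminaries

A PB instance with $r\ge1$ resources consists of:

- a set $N$ of $n$ voters and a finite set $\mathcal T$ of projects;
- for each resource $j\in\{1,\dots,r\}$, a budget $B_j>0$ and costs $\operatorname{cost}_j(t)\ge0$;
- for each voter $i$, utilities $u_i(t)\in[0,1]$.

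In an *approval instance*, $u_i$ is the indicator of an approval set $A_i$. Projects that give zero utility to every voter play no role, and we discard them.

We use the normalized costs $c_j(t)=n\cdot\operatorname{cost}_j(t)/B_j$, so that each voter's share of each resource is $1$. Costs and utilities extend additively to sets, and linearly to vectors indexed by projects. A proposal $W\subseteq\mathcal T$ is *feasible* if $c_j(W)\le n$ for every $j$. A *rule* maps each instance to a feasible proposal.

**Definition 1 (Claims and Cohesive Groups).** A *claim* is a pair $(V,T)$ with $\emptyset\ne V\subseteq N$, $T\subseteq\mathcal T$, and $c_j(T)\le|V|$ for every $j$. Its *value* is
$$\alpha(V,T)=\sum_{t\in T}\min_{i\in V}u_i(t).$$
In an approval instance, $V$ is *$T$-cohesive* if $(V,T)$ is a claim and $T\subseteq\bigcap_{i\in V}A_i$. The value of the claim is then $|T|$.

For $r=1$, this is cohesiveness in the sense of Peters et al. [2021].

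**Definition 2 (Average Satisfaction).** The average satisfaction of $V$ from $W$ is $\operatorname{avg}_W(V)=\frac1{|V|}\sum_{i\in V}u_i(W)$.

**Definition 3 (Proportionality Degree).** Fix $r$. The proportionality degree $d_f(\ell)$ of a rule $f$ is the infimum of $\operatorname{avg}_{f(I)}(V)$ over all approval instances $I$ with $r$ resources, all sets $T$ of $\ell$ projects, and all $T$-cohesive groups $V$.

We write $a^+=\max(a,0)$ and $h(z)=\sqrt z\ln z$. The function $h$ is increasing on $[1,\infty)$. It is also concave there, since $h''(z)=-\frac14z^{-3/2}\ln z$.

## 3 Proportionality Degree of the Round-and-Repair Rule

The rule starts from a fractional plan that nearly meets every claim and leaves a small reserve of each resource. It rounds the plan so that few voters fall far below their planned utility. It then spends the reserve on those voters.

A *threshold function* specifies what "far below" means. This is a convex function $G:[0,\infty)\to\mathbb R$ with $G(0)<0$ and $G(U)\le U$ for all $U$. Unless stated otherwise, we use
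$$G_r(U)=U-r-19\,h(1+r+U).$$

> **Definition 4 (Round-and-Repair).** The rule has three phases. All choices are made arbitrarily.
>
> *Plan.* Choose $x\in[0,1]^{\mathcal T}$ such that the planned utilities $U_i=u_i(x)$ satisfy
> $$c_j(x)+\sum_{i\in N}\frac1{1+U_i}\le n\quad\text{for every resource }j,\tag{1}$$
> $$\frac1{|V|}\sum_{i\in V}U_i\ge\alpha(V,T)-1\quad\text{for every claim }(V,T).\tag{2}$$
>
> *Round.* Choose $S\subseteq\mathcal T$ such that the set $F=\{i:u_i(S)<G(U_i)\}$ satisfies
> $$c_j(S)+\sum_{i\in F}(1+U_i)^2\le n\quad\text{for every resource }j.\tag{3}$$
>
> *Repair.* Start with $W=S$. Call voter $i$ *active* while $i\in F$ and $u_i(W)<U_i$. As long as some project $t\notin W$ satisfies
> $$\sum_{i\text{ active}}U_i\,u_i(t)\ge\max_jc_j(t),$$
> add it to $W$. Return $W$.

We analyze the phases in three lemmas. The first shows that a plan exists. Its guarantee does not depend on $r$, because the dual multipliers merge the resources in a way that keeps every claim affordable.

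**Lemma 1.** *Every instance has a vector $x\in[0,1]^{\mathcal T}$ satisfying (1) and (2).*

*Proof.* Index the claims by $g$ and write them as $(V_g,T_g)$. Let $\alpha_{gt}=\min_{i\in V_g}u_i(t)$ and $\alpha_g=\sum_{t\in T_g}\alpha_{gt}$.

The slack of each constraint is a continuous concave function of $x$. By the minimax theorem, it suffices to show that every nonnegative combination of the slacks is nonnegative at some point of the cube. Let $\theta_j$ and $\lambda_g$ be the multipliers of (1) and (2). If all $\theta_j$ are zero, the all-ones vector works. Otherwise, scale the multipliers so that $\sum_j\theta_j=1$, and put
$$\pi_t=\sum_j\theta_jc_j(t),\qquad a_i=\sum_{g:\,i\in V_g}\frac{\lambda_g}{|V_g|}.$$
Every claim satisfies $\sum_{t\in T_g}\pi_t\le|V_g|$. The combination of slacks is
$$L(x)=n-\sum_t\pi_tx_t-\sum_i\frac1{1+u_i(x)}+\sum_ia_i\bigl(1+u_i(x)\bigr)-\sum_g\lambda_g\alpha_g.$$

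Let $x$ maximize $L$ over the cube, and define the positive numbers
$$s_i=\frac1{1+u_i(x)},\qquad w_i=a_i+s_i^2,\qquad v_t=\sum_iw_iu_i(t).$$
Since $\partial L/\partial x_t=v_t-\pi_t$, optimality gives $(v_t-\pi_t)x_t=(v_t-\pi_t)^+$. Moreover, $a_i(1+u_i(x))=w_i+w_iu_i(x)-s_i$. Therefore
$$L(x)=\sum_i(1+w_i-2s_i)+\sum_t(v_t-\pi_t)^+-\sum_g\lambda_g\alpha_g.\tag{4}$$

We bound $v_t$ from below in two ways:
$$v_t\ge\sum_ia_iu_i(t)\ge\sum_{g:\,t\in T_g}\lambda_g\alpha_{gt},\qquad\text{and}\qquad v_t\ge\alpha_{gt}\sum_{i\in V_g}w_i\ \text{ for every }g.$$
Using these bounds in turn, and then the inequality between the harmonic and arithmetic means, we obtain
$$\begin{aligned}
\sum_t(v_t-\pi_t)^+=\sum_tv_t\Bigl(1-\frac{\pi_t}{v_t}\Bigr)^+
&\ge\sum_g\lambda_g\sum_{t\in T_g}\alpha_{gt}\Bigl(1-\frac{\pi_t}{v_t}\Bigr)\\
&\ge\sum_g\lambda_g\Bigl(\alpha_g-\frac{|V_g|}{\sum_{i\in V_g}w_i}\Bigr)\\
&\ge\sum_g\lambda_g\Bigl(\alpha_g-\frac1{|V_g|}\sum_{i\in V_g}\frac1{w_i}\Bigr)
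=\sum_g\lambda_g\alpha_g-\sum_i\frac{a_i}{w_i}.
\end{aligned}$$
Substituting into (4) and using $1-a_i/w_i=s_i^2/w_i$ gives
$$L(x)\ge\sum_i\Bigl(\frac{s_i^2}{w_i}+w_i-2s_i\Bigr)=\sum_i\frac{(w_i-s_i)^2}{w_i}\ge0.\qquad\blacksquare$$

From now on, fix such a plan $x$, and let $R=\sum_i1/(1+U_i)$ be its reserve. The next lemma rounds $x$ without using more of any resource.

**Lemma 2.** *For $G=G_r$, there is a set $S$ with $c_j(S)\le c_j(x)$ for every $j$ and $\sum_{i\in F}(1+U_i)^2\le R$. In particular, $S$ satisfies (3).*

*Proof.* Let $z_i=1+r+U_i$ and $\sigma_i=4\sqrt{z_i}$. Consider the polytope
$$P=\{y\in[0,1]^{\mathcal T}:c_j(y)=c_j(x)\text{ for all }j\}.$$
For $4\le K\le4\sqrt r$, define
$$\Phi_K(y)=\sum_i\frac1{1+U_i}\exp\left(\frac{U_i-u_i(y)}{\sigma_i}+\frac{Kq_i(y)}{\sigma_i^2}\right),\qquad q_i(y)=\sum_tu_i(t)^2y_t(1-y_t).$$

*Step 1: a minimizer $y$ of $\Phi_K$ over $P$ has at most $r+4r/K$ fractional coordinates.*

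Let $J=\{t:0<y_t<1\}$ and $k=|J|$. We may assume $k>r$. The vectors $\xi\in\mathbb R^J$ with $c_j(\xi)=0$ for all $j$ form a subspace of dimension at least $k-r$. A small move in either direction along such a $\xi$ stays in $P$. Hence the second derivative of $\Phi_K$ along $\xi$ is nonnegative.

Let $e_i>0$ be the $i$th summand of $\Phi_K(y)$. This second derivative equals
$$\sum_i\frac{e_i}{\sigma_i^2}\left(\langle b_i,\xi\rangle^2-2K\sum_{t\in J}u_i(t)^2\xi_t^2\right),\qquad b_{it}=-u_i(t)+\frac K{\sigma_i}u_i(t)^2(1-2y_t).$$
Since $K\le\sigma_i$, we have $|b_{it}|\le2u_i(t)$.

Define the $J\times J$ matrix $M=\sum_ie_i\sigma_i^{-2}b_ib_i^{\top}$, and the diagonal matrix $D$ with $D_{tt}=\sum_ie_i\sigma_i^{-2}u_i(t)^2>0$. Then $M_{tt}\le4D_{tt}$, and $\xi^\top M\xi\ge2K\,\xi^\top D\xi$ on the subspace above. So the positive semidefinite matrix $D^{-1/2}MD^{-1/2}$ has trace at most $4k$. By the Courant–Fischer theorem, at least $k-r$ of its eigenvalues are at least $2K$. Thus $2K(k-r)\le4k$, which gives
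$$k\le r+\frac{2r}{K-2}\le r+\frac{4r}K.$$

*Step 2: doubling $K$.*

Let $p^*=\lfloor\log_2\sqrt r\rfloor$. For $p=0,\dots,p^*$, let $K_p=4\cdot2^p$, and let $y^p$ minimize $\Phi_{K_p}$ over $P$. Call the sum of the fractional coordinates of a vector its *fractional mass*. Let $\bar p$ be the first index for which $y^{\bar p}$ has fractional mass at most $r$, or let $\bar p=p^*$ if there is none.

We claim that
$$\Phi_{K_p}(y^p)\le e^{(p+1)/4}R\qquad\text{for all }p\le\bar p.$$
For $p=0$, the bound $q_i(x)\le U_i\le\sigma_i^2/16$ gives $\Phi_4(y^0)\le\Phi_4(x)\le e^{1/4}R$.

Now let $p<\bar p$. The vector $y^p$ has fractional mass greater than $r$, spread over at most $r+4r/K_p$ coordinates. Consequently
$$q_i(y^p)\le\sum_{t:\,0<y^p_t<1}(1-y^p_t)\le\frac{4r}{K_p}.$$
Doubling $K_p$ therefore raises the $i$th exponent at $y^p$ by at most $4r/\sigma_i^2\le1/4$. Hence
$$\Phi_{K_{p+1}}(y^{p+1})\le\Phi_{K_{p+1}}(y^p)\le e^{1/4}\Phi_{K_p}(y^p),$$
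which proves the claim.

Put $y=y^{\bar p}$. Since $K_{p^*}>2\sqrt r$, Step 1 and the choice of $\bar p$ show that $y$ has fractional mass at most $r+2\sqrt r$. Also, $e^{(p^*+1)/4}\le2^{p^*+1}\le2\sqrt r\le r+1$. Dropping the nonnegative terms $q_i$ from the exponents, we get
$$\sum_i\frac1{1+U_i}\exp\left(\frac{U_i-u_i(y)}{\sigma_i}\right)\le(r+1)R.\tag{5}$$

*Step 3: discarding the fractional projects.*

Let $S=\{t:y_t=1\}$. Then $c_j(S)\le c_j(y)=c_j(x)$ for every $j$, and $u_i(y)\le u_i(S)+r+2\sqrt r$ for every $i$.

Since $z_i\ge2$ and $3\ln2>2$, we have $2\sqrt r\le3h(z_i)$. So every $i\in F$ satisfies
$$U_i-u_i(y)>19h(z_i)-2\sqrt r\ge16h(z_i)=4\sigma_i\ln z_i.$$
Her summand in (5) is therefore at least $z_i^4/(1+U_i)\ge(r+1)(1+U_i)^2$. Summing over $F$ completes the proof. $\blacksquare$

Lemma 2 bounds the set $F$ only globally, and a small cohesive group might lie entirely inside it. The last phase turns the global bound into a guarantee for every group.

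**Lemma 3.** *Let $G$ be any threshold function, and let $S$ satisfy (3). Then the repair phase returns a feasible proposal $W$, and every claim $(V,T)$ of value $\alpha\ge1$ satisfies*
$$\operatorname{avg}_W(V)\ge\min\{\alpha-r,\ G(\alpha-1)-1\}.$$
*In an approval instance, every $T$-cohesive group $V$ with $T\neq\emptyset$ satisfies $\operatorname{avg}_W(V)\ge G(|T|-1)-1$.*

*Proof.* Whenever a project $t$ is added, charge $U_iu_i(t)$ to each active voter $i$. These charges cover the cost of $t$ in every resource. A voter's utility is below $U_i$ before her last charge, and so below $U_i+1$ after it. She is therefore charged at most $U_i(U_i+1)$ in total. By (3), $W$ is feasible.

Fix a claim $(V,T)$ of value $\alpha\ge1$. Let $X$ be the sum of $U_i$ over the members of $V$ who are still active at the end.

*Suppose that $X\le|V|$.* An inactive voter has $u_i(W)\ge G(U_i)$, and an active voter has $u_i(W)\ge0\ge G(U_i)-U_i$. Let $\bar U$ be the average of $U_i$ over $V$. Jensen's inequality gives
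$$\operatorname{avg}_W(V)\ge G(\bar U)-\frac X{|V|}\ge G(\bar U)-1.$$
By (2), $\bar U\ge\alpha-1$. If $G(\alpha-1)>0$, then convexity and $G(0)<0$ imply $G(\bar U)\ge G(\alpha-1)$. Hence $\operatorname{avg}_W(V)\ge G(\alpha-1)-1$. If $G(\alpha-1)\le0$, this inequality holds trivially.

*Suppose that $X>|V|$.* Write $\alpha_t=\min_{i\in V}u_i(t)$. The stopping condition gives
$$X\alpha_t<\max_jc_j(t)\qquad\text{for every }t\in T\setminus W.\tag{6}$$
Summing, we get $X\sum_{t\in T\setminus W}\alpha_t\le\sum_jc_j(T)\le r|V|$. So $\sum_{t\in T\setminus W}\alpha_t\le r$, and each member of $V$ obtains at least $\alpha-r$ from $T\cap W$.

For a $T$-cohesive group in an approval instance, $\alpha_t=1$ and $\max_jc_j(t)\le|V|$ for all $t\in T$. If $X>|V|$, then (6) forces $T\subseteq W$, so every member has satisfaction at least $|T|$. $\blacksquare$

We can now bound the proportionality degree of the rule.

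**Theorem 1.** *On every instance with $r$ resources and additive utilities in $[0,1]$, Round-and-Repair returns a feasible proposal $W$ such that every claim $(V,T)$ of value $\alpha$ satisfies*
$$\operatorname{avg}_W(V)\ge\alpha-r-30\sqrt\alpha\,\ln(1+\alpha).$$
*In particular, its proportionality degree is at least $\ell-r-30\sqrt\ell\ln(1+\ell)$ for every $\ell$.*

*Proof.* By Lemmas 1 and 2 the rule is well defined, and by Lemma 3 its output is feasible.

We may assume that the stated bound is positive. Then $\alpha>r\ge1$ and $\sqrt\alpha>30\ln(1+\alpha)$. This first gives $\sqrt\alpha>20$, and applying it again gives $\sqrt\alpha>170$. In particular, $\ln\alpha>10$.

Lemma 3 with $G=G_r$ yields $\operatorname{avg}_W(V)\ge\alpha-r-2-19h(\alpha+r)$. Finally,
$$2+19h(\alpha+r)\le2+19h(2\alpha)\le2+27\sqrt\alpha\,(\ln\alpha+0.7)\le30\sqrt\alpha\ln\alpha.\qquad\blacksquare$$

If all projects are small, independent rounding can replace Lemma 2, and the term $r$ disappears.

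**Theorem 2.** *Let $0<\varepsilon\le1/2$. Consider an approval instance in which $\operatorname{cost}_j(t)\le\varepsilon^2B_j/(3\ln4r)$ for all $j$ and $t$. There is a feasible proposal $W$ such that every $T$-cohesive group $V$ with $|T|=\ell\ge1$ satisfies*
$$\operatorname{avg}_W(V)\ge(1-\varepsilon)\ell-3\sqrt\ell\ln(2\ell)-2.$$

*Proof.* We use the threshold function
$$G(U)=(1-\varepsilon)U-3\sqrt{1+U}\,\ln(2+2U).$$
By Lemma 3, it suffices to find a set $S$ satisfying (3). Include each project $t$ in $S$ independently with probability $(1-\varepsilon)x_t$.

By Bernstein's inequality, a sum of independent variables in $[0,\kappa]$ with mean at most $n$ exceeds its mean by $\varepsilon n$ with probability at most $\exp(-\varepsilon^2n/(3\kappa))$. Take $\kappa=\varepsilon^2n/(3\ln4r)$ and apply a union bound. With probability at least $3/4$,
$$c_j(S)\le(1-\varepsilon)c_j(x)+\varepsilon n\qquad\text{for all }j.$$

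Next, let $\eta_i=(1+U_i)^{-1/2}$ and $E_i=\exp\bigl(\eta_i((1-\varepsilon)U_i-u_i(S))\bigr)$. A Bernoulli variable $Y$ with mean $p$ satisfies $\mathbb E\,e^{\eta(p-Y)}\le e^{p\eta^2/2}$ for $\eta\ge0$. Hence $\mathbb E E_i\le e^{1/2}<2$. By Markov's inequality, $\sum_iE_i/(1+U_i)\le4R$ with probability at least $1/2$.

Fix a set $S$ for which both events occur. Every $i\in F$ has $E_i>8(1+U_i)^3$, so
$$\sum_{i\in F}(1+U_i)^2\le R/2\le(1-\varepsilon)R.$$
By (1), the left side of (3) is at most $(1-\varepsilon)(c_j(x)+R)+\varepsilon n\le n$. $\blacksquare$

## 4 Proportionality Degree of Arbitrary Rules

We now turn to upper bounds. Both constructions use approval ballots and strictly positive costs. In both, every budget equals $n$, so costs coincide with normalized costs.

The first construction shows that the term $r$ in Theorem 1 is necessary. It applies to every rule whose degree is unbounded, however slowly that degree grows.

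**Theorem 3.** *Let $f$ be a rule for $r$ resources, and let $\ell\ge1$. If $d_f(k)>\ell$ for some $k$, then $d_f(\ell)\le\max(\ell-r,0)$. In particular, if $d_f$ is unbounded, this bound holds for every $\ell$.*

*Proof.* Let $s=\min(\ell,r)$ and $\delta=1/(2k\ell)$. There are $n$ voters and two disjoint sets of projects.

- The set $T=\{t_1,\dots,t_\ell\}$ is approved by everyone. For $j\le s$, project $t_j$ costs $n-\ell\delta$ in resource $j$. All other costs of projects in $T$ equal $\delta$.
- The set $Q$ consists of $k$ projects approved only by voter $1$. Each costs $1/k$ in every resource.

Then $N$ is $T$-cohesive and $\{1\}$ is $Q$-cohesive. Let $W$ be the proposal of $f$.

Suppose that $t_j\in W$ for some $j\le s$. At most $\ell\delta<1/k$ of resource $j$ remains, so $W\cap Q=\emptyset$. Voter $1$ then has satisfaction at most $\ell<d_f(k)$, a contradiction.

Hence $W$ contains none of $t_1,\dots,t_s$, and $\operatorname{avg}_W(N)\le\ell-s+k/n$. Letting $n\to\infty$ proves the bound. $\blacksquare$

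This argument sets claims of two different sizes against each other. The next theorem applies even to a rule designed for a single value of $\ell$. For a bipartite graph $H$, let $\beta(H)$ be the largest $b$ such that some independent set has $b$ vertices on each side. This is the bipartite independence number; see Axenovich et al. [2021].

**Theorem 4.** *Let $f$ be any rule for $r$ resources. If $H$ is a bipartite graph with $\ell$ vertices on each side and at most $r$ edges, then $d_f(\ell)\le\beta(H)$. Consequently:*

1. *$d_f(\ell)\le\ell-\lceil\min(r,\ell)/2\rceil$;*
2. *$d_f(\ell)\le\ell\sqrt{2\ell/r}$;*
3. *$d_f(\ell)=0$ if $r\ge\ell^2$.*

*Proof.* The projects are the vertices of $H$, with sides $T_1$ and $T_2$. There are $n=2q+1$ voters, forming two groups $V_1,V_2$ of size $q+1$ that share one voter. The projects in $T_a$ are approved exactly by $V_a$.

Assign a separate resource to each edge. In that resource, each of the two endpoints costs $q+2/3$. All other costs, including those in unassigned resources, equal $1/(3\ell)$. Each $T_a$ then costs at most $q+1$ in every resource, so $V_a$ is $T_a$-cohesive.

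The two endpoints of an edge together cost $2q+4/3>n$ in its resource. Thus every feasible proposal $W$ is an independent set of $H$, and $|W\cap T_a|\le\beta(H)$ for some $a$. For this $a$,
$$\operatorname{avg}_W(V_a)\le\beta(H)+\frac\ell{q+1}.$$
Letting $q\to\infty$ gives $d_f(\ell)\le\beta(H)$.

For the first consequence, take a matching with $\min(r,\ell)$ edges. An independent set omits an endpoint of each edge, so it omits at least $\lceil\min(r,\ell)/2\rceil$ vertices from one side. For the third, take the complete bipartite graph.

For the second, let $b=\lceil\ell\sqrt{2\ell/r}\rceil$. We may assume $b\le\ell$, since otherwise the first consequence is stronger. Draw $r$ edges independently and uniformly at random. A fixed pair of $b$-sets, one on each side, spans no edge with probability at most $\exp(-rb^2/\ell^2)\le e^{-2\ell}$. There are at most $4^\ell<e^{2\ell}$ such pairs, so some outcome has $\beta(H)\le b-1$. $\blacksquare$

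Combining Theorems 1 and 4 identifies when a cohesive group can be guaranteed almost its whole claim.

**Corollary 1.** *Let $d^*(\ell,r)$ be the supremum of $d_f(\ell)$ over all rules for $r$ resources. Let $\ell\to\infty$, with $r=r(\ell)$. Then $d^*(\ell,r)/\ell\to1$ if and only if $r/\ell\to0$. If $r/\ell\to\infty$, then $d^*(\ell,r)/\ell\to0$.*

## 5 Conclusion and Future Work

For any fixed number of resources, unequal costs force no multiplicative loss in the proportionality degree. Among rules with unbounded degree, the best guarantee with $r$ resources is $\max(\ell-r,0)$, up to an error of $O(\sqrt\ell\log\ell)$. When $r\le\ell$ and $r$ grows faster than $\sqrt\ell\log\ell$, the optimal additive loss for these rules is therefore $(1+o(1))r$.

Two questions remain open. The first is whether the error term can be removed, so that the degree $\ell-r$ is attained exactly. The second is whether the guarantee of Theorem 1 can be achieved in polynomial time. As defined here, the plan has a constraint for every claim, and our rounding argument minimizes a nonconvex function.
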